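\documentclass[a4paper,pra,twocolumn,notitlepage]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,bbm,hyperref}

\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\kb}[2]{| #1 \rangle\hspace{-2pt}\langle #2 |}
\newcommand{\mean}[1]{\langle #1 \rangle}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\qACE}{\mathrm{qACE}_{A\rightarrow B}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{result}{Result}

\begin{document}
\title{A short proof that every pure bipartite entangled state\\ violates the classical bound on causal influence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When a common cause is classical, an instrumental variable turns observed correlations into a lower bound on causal influence. Gachechiladze, Miklin and Chaves showed that, with binary variables, every pure bipartite entangled state can violate this bound, and that entanglement is necessary but not sufficient for a violation. Why is any amount of pure-state entanglement enough? We answer with a short proof of their theorem. If the two measurements of one party are tilted by a small angle in opposite directions, the true average causal effect stays exactly zero, whereas the classical bound gains a term linear in the angle and loses only a quadratic one. The argument involves just two Schmidt coefficients and is the same in every dimension. Necessity and insufficiency both follow from one classical model whose hidden variable is a pair of bits.
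\end{abstract}

\maketitle

\emph{Introduction--} A correlation between two variables may come from an influence of one on the other, or from a cause they share. An intervention tells these explanations apart~\cite{pearl}. When none is available, the bounds of Balke and Pearl~\cite{balke} still constrain the \emph{average causal effect} (ACE), provided that one has an instrumental variable and that the common cause is classical.

Quantum common causes escape classical constraints, both in Bell's scenario~\cite{bell} and in the instrumental one~\cite{chaves}. With binary variables they cannot violate an instrumental inequality~\cite{henson}. Nevertheless, the main theorem of Gachechiladze, Miklin and Chaves (Result~1 of Ref.~\cite{gmc}) states that every pure entangled state can violate the classical bound on ACE, and that entanglement is necessary but not sufficient for this. Such violations have since been observed~\cite{agresti}, and studied for inefficient detectors~\cite{cao} and for more settings~\cite{pra}.

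The proof in Ref.~\cite{gmc} uses the block-diagonal observables and the correlator formula of Gisin and Peres~\cite{gisinperes}, with a correction term in odd dimension. It expands the bound as a function of four angles, isolates the true causal effect in this expansion, and maximizes the remainder over one angle. Insufficiency is inferred separately, from a noise threshold that involves an optimization over all measurements. Later, Poderini \emph{et al.}~\cite{poderini} showed that the full classical constraints on observations and interventions are equivalent to Hardy-type Bell inequalities. By Gisin's theorem~\cite{gisin}, every pure entangled state thus gives data without a classical model. This does not by itself yield the theorem, since violating the bound on ACE is a stronger demand.

Here we prove the theorem by writing the classical bound as a gain minus a penalty, and observing that a small tilt of the measurements affects the gain at first order and the penalty at second order. No block decomposition, distinction between dimensions or optimization is needed. Nor is there a causal effect to subtract, because in our construction it vanishes for every pure state.

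\emph{The classical bound in the instrumental scenario--} Let the instrument $X$, Alice's variable $A$ and Bob's variable $B$ take values $x,a,b\in\{0,1\}$. A \emph{classical model} explains observations and interventions with the same hidden variable $\lambda$,
\begin{align}
p(a,b|x)&=\sum_\lambda p(\lambda)\,p(a|x,\lambda)\,p(b|a,\lambda),\label{eq:cobs}\\
p(b|do(a))&=\sum_\lambda p(\lambda)\,p(b|a,\lambda).\label{eq:cdo}
\end{align}
The average causal effect is $|\Delta|$, where
\begin{equation}
\Delta=p(0|do(0))-p(0|do(1)).
\end{equation}
Ref.~\cite{balke} gives finitely many affine functions of $p(a,b|x)$ that bound ACE from below in every classical model. The one violated in Ref.~\cite{gmc}, and here, is
\begin{align}
L={}&2p(0,0|0)+p(1,1|0)\nonumber\\
&+p(0,1|1)+p(1,1|1)-2.\label{eq:L}
\end{align}
Let $q_x=p(0,0|x)+p(1,0|x)$ be the probability of $b=0$ given $x$. Substituting $p(0,1|1)+p(1,1|1)=1-q_1$ and eliminating $p(1,1|0)$ by normalization, we get
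\begin{equation}\label{eq:split}
L=\underbrace{q_0-q_1}_{\text{gain}}-\underbrace{\big[p(0,1|0)+2p(1,0|0)\big]}_{\text{penalty}}.
\end{equation}
The gain is the response of $B$ to the instrument. The penalty is paid when $A$ and $B$ disagree at $x=0$.

To see why $L$ is a classical bound, it is enough by linearity to check $L\leq\Delta$ for deterministic responses. If $b$ is constant there is no gain, so $L\leq0=\Delta$. If $b=a$, then $L\leq1=\Delta$. If $b=1-a$, Eq.~\eqref{eq:L} gives $L\leq-1=\Delta$.

\emph{Violating the bound with a quantum common source--} Now let the common cause be a state $\rho_{AB}$. Alice measures the POVM $(M^x_0,M^x_1)$, and her outcome $a$ selects Bob's POVM $(N^a_0,N^a_1)$. As in Ref.~\cite{gmc},
\begin{align}
p(a,b|x)&=\tr[(M^x_a\otimes N^a_b)\rho_{AB}],\label{eq:qobs}\\
p(b|do(a))&=\tr[N^a_b\rho_B],\label{eq:qdo}
\end{align}
so that the quantum average causal effect is
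\begin{equation}\label{eq:qace}
\qACE=\big|\tr[(N^1_0-N^0_0)\rho_B]\big|.
\end{equation}
We speak of a \emph{violation} if one of the classical lower bounds, evaluated on Eq.~\eqref{eq:qobs}, exceeds $\qACE$. The following is the theorem of Ref.~\cite{gmc}, with the addition that the true effect can be taken to be zero. It is proved in Appendix~\ref{app:main}.

\begin{result}\label{res:main}
In the binary instrumental scenario, every pure bipartite entangled state, of finite or infinite dimension, admits projective measurements with
\[
L>0=\qACE .
\]
Separable states give no violation for any POVMs, and the same is true of some entangled two-qubit states.
\end{result}

The idea is as follows. Suppose that Bob always tests for his first Schmidt vector, and that Alice tests for hers when $x=0$. Then gain, penalty and causal effect all vanish. Now tilt Bob's vector towards the second Schmidt vector by an angle $\pm\phi$, with the sign chosen by $a$. His reduced state is diagonal and cannot distinguish the two signs, so the causal effect remains zero. Disagreements at $x=0$ have amplitude of order $\phi$, and hence probability of order $\phi^2$. At $x=1$, however, Alice can steer Bob's system to a superposition of the two Schmidt vectors, and a superposition responds to the tilt at order $\phi$.

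The ingredients have a history. Playing a linear term against a quadratic one near a perfect correlation goes back to Bell~\cite{bell}, and the arrangement of the measurements is essentially Gisin's~\cite{gisin}. Opposite tilts with zero causal effect already occur in Ref.~\cite{gmc}, in a numerically guided search for the best two-qubit violation. Wang and Zhang~\cite{wang} evaluate a Bell-state example with the same settings for Alice as ours. The classical model behind the second half of Result~\ref{res:main} is the symmetric-extension construction of Werner~\cite{werner} and of Terhal, Doherty and Schwab~\cite{terhal}. Our contribution is to show that, through Eq.~\eqref{eq:split}, these ideas give the whole theorem with almost no calculation.

The proof in Ref.~\cite{gmc} also gives an explicit amount of violation, $\frac14(\sqrt{1+S^2}-1)$. Here $S=2\sum_k s_{2k}s_{2k+1}$, the numbers $s_0\geq s_1\geq\dots$ are the nonzero Schmidt coefficients, and an unpaired last coefficient is omitted. Nothing is lost in this respect either: in Appendix~\ref{app:size} we apply the same tilt to each pair of Schmidt vectors and obtain a larger value.

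\begin{result}\label{res:size}
In the same scenario, every pure bipartite entangled state admits projective measurements with $\qACE=0$ and
\[
L\geq\tfrac14\big(\sqrt{9+4S^2}-3\big)>\tfrac14\big(\sqrt{1+S^2}-1\big).
\]
\end{result}

\emph{Discussion--} A pure entangled state offers a perfect correlation in one basis, together with coherence between the correlated alternatives. The first makes the penalty quadratic in the tilt, and the second makes the gain linear. Weak entanglement therefore only forces a smaller angle. For any such state, a classical analysis of the resulting data reports a positive average causal effect, while an intervention finds none.

We have not aimed at optimal values. For a maximally entangled pair of qubits Result~\ref{res:size} gives about $0.151$, compared with $0.104$ from the general construction of Ref.~\cite{gmc} and the optimum $0.169$ found there. The optimal violations and the noise threshold reported in that work are not part of the theorem, and we neither use nor rederive them. The same applies to its separate results on incompatibility and on quantum and non-signaling bounds.

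\onecolumngrid

\section*{Appendix}
Section~\ref{app:main} contains the complete proof of Result~\ref{res:main}. Section~\ref{app:size} proves the quantitative complement, Result~\ref{res:size}.

\noindent{\bf Notations:} A binary measurement is specified by its effect for outcome $0$, so that $M^x_1=\id-M^x_0$ and $N^a_1=\id-N^a_0$. For the shared pure state $\ket\psi$ we write $\mean{O}=\langle\psi|O|\psi\rangle$.

\subsection{Proof of Result~\ref{res:main}}\label{app:main}

\begin{proof}
\textbf{Part 1.} We show at once that entanglement is necessary and that it is not sufficient. Suppose that there is a state $\tau$ of three systems $A,B_0,B_1$ whose marginals on $AB_0$ and on $AB_1$ both equal $\rho_{AB}$. Given any POVMs, let $\lambda=(b_0,b_1)\in\{0,1\}^2$ and define
\begin{equation}
p(\lambda)\,p(a|x,\lambda)=\tr\big[(M^x_a\otimes N^0_{b_0}\otimes N^1_{b_1})\,\tau\big],\qquad p(b|a,\lambda)=\delta_{b,b_a}.
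\end{equation}
This is a classical model, because the traces form a probability distribution whose sum over $a$ does not depend on $x$. Summing over the unused bit $b_{1-a}$ traces out $B_{1-a}$, which turns Eqs.~(\ref{eq:cobs},\,\ref{eq:cdo}) into Eqs.~(\ref{eq:qobs},\,\ref{eq:qdo}). Hence $\rho_{AB}$ obeys every classical bound.

A separable state $\sum_k w_k\,\rho^k_A\otimes\rho^k_B$ has the extension $\tau=\sum_k w_k\,\rho^k_A\otimes\rho^k_B\otimes\rho^k_B$. (In infinite dimension the bounds pass to trace-norm limits of such mixtures by continuity.) Next, let $\Phi$ be the projector onto $(\ket{0,0}+\ket{1,1})/\sqrt2$. The three-qubit state
\begin{equation}
\tau=\tfrac14\big(\Phi_{AB_0}\otimes\id_{B_1}+\Phi_{AB_1}\otimes\id_{B_0}\big)
\end{equation}
has both marginals equal to $\rho_{AB}=\frac12\Phi+\frac18\id$. This marginal is entangled: $\tr[\Phi\rho_{AB}]=\frac58$, whereas a product of unit vectors $u,v$ gives $\frac12|u_0v_0+u_1v_1|^2\leq\frac12$, and so no separable state gives more than $\frac12$.

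\textbf{Part 2.} Write a pure entangled state in Schmidt form, $\ket\psi=\sum_{i\geq0}s_i\ket{i,i}$ with $s_0,s_1>0$. Take
\begin{equation}\label{eq:meas}
M^0_0=\kb00,\qquad M^1_0=\kb++,\qquad N^a_0=\kb{n_a}{n_a},
\end{equation}
where $\ket+=(\ket0+\ket1)/\sqrt2$ and $\ket{n_a}=\cos\phi\,\ket0-(-1)^a\sin\phi\,\ket1$. Then
\begin{equation}\label{eq:diff}
N^1_0-N^0_0=\sin(2\phi)\,\sigma,\qquad \sigma=\kb01+\kb10 .
\end{equation}
Since $\rho_B$ is diagonal, Eq.~\eqref{eq:qace} gives $\qACE=0$.

For the gain, Eq.~\eqref{eq:diff} yields
\begin{equation}
q_x=\mean{M^x_0\otimes N^0_0}+\mean{(\id-M^x_0)\otimes N^1_0}=\mean{\id\otimes N^1_0}-\sin(2\phi)\mean{M^x_0\otimes\sigma}.
\end{equation}
Alice's outcome $0$ leaves Bob with the unnormalized vector $s_0\ket0$ if $x=0$, and $(s_0\ket0+s_1\ket1)/\sqrt2$ if $x=1$. So $\mean{M^x_0\otimes\sigma}$ equals $0$ and $s_0s_1$, respectively, and $q_0-q_1=s_0s_1\sin(2\phi)$.

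For the penalty, at $x=0$ Bob holds $s_0^2\kb00$ if $a=0$, and $\sum_{i\geq1}s_i^2\kb ii$ if $a=1$. So $p(0,1|0)=s_0^2\sin^2\phi$ and $p(1,0|0)=s_1^2\sin^2\phi$. By Eq.~\eqref{eq:split},
\begin{equation}\label{eq:final}
L=s_0s_1\sin(2\phi)-(s_0^2+2s_1^2)\sin^2\phi,
\end{equation}
which is positive for all sufficiently small $\phi>0$.
\end{proof}

\subsection{Proof of Result~\ref{res:size}}\label{app:size}

\begin{proof}
Order the Schmidt coefficients decreasingly. Replace each projector in Eq.~\eqref{eq:meas}, and the operator $\sigma$, by the sum of its copies on all complete pairs $\ket{2k},\ket{2k+1}$. The measurements are still projective. We still have $N^1_0-N^0_0=\sin(2\phi)\sigma$ with $\sigma$ of zero diagonal, so $\qACE=0$. Projecting Alice's system into one pair puts Bob's in the same pair, and an unpaired Schmidt vector always gives $a=b=1$, contributing to neither gain nor penalty. Thus $L$ is the sum of the expressions in Eq.~\eqref{eq:final} over the pairs. Since $s_{2k+1}\leq s_{2k}$, we have $\sum_k(s_{2k}^2+2s_{2k+1}^2)\leq\frac32$, and therefore
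\begin{equation}
L\geq\tfrac12S\sin(2\phi)-\tfrac32\sin^2\phi=\tfrac14\big(2S\sin(2\phi)+3\cos(2\phi)-3\big).
\end{equation}
At $2\phi=\arctan(2S/3)$ the right-hand side equals $\frac14(\sqrt{9+4S^2}-3)$. The strict inequality in Result~\ref{res:size} follows from $S>0$ and $(2+\sqrt{1+S^2})^2=5+S^2+4\sqrt{1+S^2}\leq9+3S^2<9+4S^2$.
\end{proof}

\twocolumngrid

\end{document}
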